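\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=26mm,vmargin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definitions}[theorem]{Definitions}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Deterring false name splits in weighted voting games with small players: random quotas and random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player in a weighted voting game can often increase its power by dividing its weight among false identities. Earlier work bounds the gain and shows that beneficial splits are hard to find. We ask whether the incentive can be removed by a small change to the game. Suppose that no player holds more than a fraction $\delta$ of the total weight, and that the quota is drawn from a window around a fixed fraction $q\in(0,1)$ after the identities are declared. We prove that, as $\delta\to0$, a window of width $(1/\pi+o(1))\,\delta\ln(1/\delta)$ is necessary and sufficient to ensure that no split increases a player's expected Shapley-Shubik payoff. Under our lottery, using a single identity is a strictly dominant strategy, however many identities are available. We then consider fixed quotas bounded away from the extremes, integer splits, and $n$ weights drawn uniformly from $\{1,\dots,M\}$, where $2\le M\le e^{cn}$ for a small constant $c$. With probability exponentially close to one, every split lowers the Shapley-Shubik payoff. For the Banzhaf index the same games have a sharp threshold, at the quota proposed by S{\l}omczy\'nski and \.Zyczkowski for making power proportional to weight: every split loses at quotas nearer to simple majority, and every split gains at quotas further away. Finally, no lottery over majority or supermajority quotas protects the Banzhaf index in all games with small players.
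\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a weighted voting game (WVG), a coalition wins when its total weight reaches a quota. Such games describe shareholder meetings, councils of states and teams of agents that pool resources. A power index, such as that of Shapley and Shubik or that of Banzhaf, measures what a position in the game is worth, and is often read as a payoff.

Where identities are cheap, a player can enter under several names and divide its weight among them. Bachrach and Elkind~\cite{BE} and Aziz and Paterson~\cite{AP} showed that two names can almost double a player's payoff, and that recognising a beneficial split is NP-hard. Hardness in the worst case gives limited protection, because some very simple games can be manipulated. In a large simple majority game with an odd number of equal players, anyone gains about fifty per cent by using three names (Example~\ref{ex:majority}).

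Aziz and Paterson give as their underlying aim the design of games that resist manipulation, and they suggest that large or non-integer weights may help. We take up this design question. The payoffs remain those given by the power index, and the designer can neither detect false names nor charge for them. How much must the game be changed so that splitting no longer pays?

For the Shapley-Shubik index, when every player is small and the quota is not extreme, we show that very little change is needed. It is enough to blur the quota by slightly more than the weight of the largest player, and we determine the necessary amount up to a factor $1+o(1)$. If weights come in indivisible units, a little irregularity in the weights has the same effect. The Banzhaf index behaves quite differently.

\subsection{Outline}

Section~\ref{sec:prelim} contains definitions and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:split} expresses the effect of a split through finite differences and proves the Fourier estimate behind our Shapley-Shubik results. Section~\ref{sec:quota} contains the main result, Theorem~\ref{thm:main}, which gives the asymptotically least width of a quota lottery that deters splitting, exactly or approximately, in all games with small players. Section~\ref{sec:weights} gives a condition on integer weights under which every integer split loses at every non-extreme quota, and shows that random and slightly perturbed weights satisfy it. Section~\ref{sec:banzhaf} treats the Banzhaf index in both settings. We close with a summary and some open problems.

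\section{Preliminaries}\label{sec:prelim}

The set of players is $N=\{1,\dots,n\}$. Player $j$ has weight $w_j>0$. We write $w(S)=\sum_{j\in S}w_j$ and $W=w(N)$.

\begin{definitions}
In the WVG $[q;w_1,\dots,w_n]$, where $0<q\le W$, a coalition $S$ wins if $w(S)\ge q$. For $R\subseteq N$ and $t\in[0,1]$, let $X^R_t$ be the weight of a random subset of $R$ that contains each member independently with probability $t$. Let $F(x)$ be $1$ if $x\ge q$ and $0$ otherwise, and write $\Delta_aF(x)=F(x+a)-F(x)$. Put
\[
m_j(t)=\E\,\Delta_{w_j}F\bigl(X_t^{N\setminus\{j\}}\bigr).
\]
This is the probability that $j$ is \emph{critical} for the random coalition. The \emph{Shapley-Shubik index}, in Owen's form~\cite{Owen}, is $\phi_j=\int_0^1m_j(t)\,dt$. It satisfies $\sum_j\phi_j=1$. The \emph{probabilistic Banzhaf index} is $\beta'_j=m_j(1/2)$, and the \emph{Banzhaf index} is $\beta_j=\beta'_j/\sum_l\beta'_l$.
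\end{definitions}

\begin{definitions}
A \emph{split} of player $i$ replaces it by any number $k\ge2$ of \emph{pieces} with positive weights $a_1,\dots,a_k$ summing to $w_i$. The payoff of $i$ is then the sum of the indices of its pieces. The split is an \emph{integer split} if every $a_l$ is an integer. Its \emph{size} is
\[
D=\sum_{l<l'}a_la_{l'}=\tfrac12\Bigl(w_i^2-\sum_la_l^2\Bigr),\qquad\text{so that}\quad 0<D<w_i^2/2 .
\]
\end{definitions}

\begin{definitions}
A \emph{$\delta$-game} is a list of real weights, of any length, with $W=1$ and every $w_j\le\delta$. A \emph{lottery} is a random quota $Q\in(0,1]$. Its distribution is public and does not depend on the weights, and it is drawn after all splits have been made. Payoffs are expected indices. For $\eps\ge0$, a lottery is \emph{$(\delta,\eps)$-split-proof} if no split in any $\delta$-game multiplies the Shapley-Shubik payoff of the splitting player by more than $1+\eps$.
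\end{definitions}

By linearity, the expected Shapley-Shubik index under a lottery is given by the same formula with $F(x)=\Pr(Q\le x)$.

We write $\hat p(\xi)=\int p(x)e^{\ii\xi x}dx$. We use Hoeffding's inequality
\[
\Pr\bigl(|X^R_t-\E X^R_t|\ge x\bigr)\le2\exp\Bigl(-2x^2\Big/\sum_{j\in R}w_j^2\Bigr)
\]
and the elementary relation
\begin{equation}\label{eq:mod}
|1-t+te^{\ii\theta}|^2=1-2t(1-t)(1-\cos\theta)\le e^{-2t(1-t)(1-\cos\theta)} .
\end{equation}
We also need two classical facts about an entire function $g$ of exponential type at most $T$ \cite[Chapter~6]{Boas}. If $g$ is square integrable on the real line, then $\hat g$ vanishes outside $[-T,T]$ (Paley-Wiener). If $|g|\le B$ on the real line, then $|g(\ii y)|\le Be^{T|y|}$ for real $y$ (Phragm\'en-Lindel\"of).

\section{Related work}\label{sec:related}

The results of \cite{BE,AP} were combined and extended by Aziz, Bachrach, Elkind and Paterson~\cite{ABEP}, who also report experiments on random games. Their computational problems allow only integer splits, as do our results on fixed quotas. Rey and Rothe~\cite{RR} proved that beneficial splitting is PP-hard for the Shapley-Shubik and probabilistic Banzhaf indices. Gafni, Lavi and Tennenholtz~\cite{GLT} introduced a strategic game in which several players may split. They showed that, with integer weights, the players of weight greater than one jointly have at most twice their proportional share of Shapley-Shubik power. In data attribution, Burnat and Davidson~\cite{BD} resist false names by clustering identities with the help of outside evidence, which is not available in our model.

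A quota that is uniform on the whole of $(0,W]$ makes the expected Shapley-Shubik index proportional to weight \cite{MS,Zick}. Splitting is then pointless, but nothing is left of the intended quota. Neyman~\cite{Neyman} proved that, for a fixed interior quota, the vector of Shapley-Shubik indices approaches the vector of relative weights in $\ell_1$ as the largest relative weight tends to zero. This does not control the payoff of an individual player, and still less the sign of a change in it. Oren, Filmus, Zick and Bachrach~\cite{OFZB} observed that, for nearly equal weights, power oscillates as the quota varies. Such oscillations are what our lottery has to suppress. Segal~\cite{Segal} showed that the effect of a merger on outsiders is governed by third differences of the game. Proposition~\ref{prop:step} is a form of his observation.

For the Banzhaf index, S{\l}omczy\'nski and \.Zyczkowski~\cite{SZ} and Feix, Lepelley, Merlin and Rouet~\cite{FLMR} singled out the quota $\frac12\bigl(W+(\sum_jw_j^2)^{1/2}\bigr)$ as the one at which power is closest to weight. The analysis in \cite{SZ} is exact for games with one player of weight two or three among players of weight one, and otherwise rests on a heuristic normal approximation. Theorem~\ref{thm:banzhaf} gives this quota a strategic meaning in random games.

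Our lottery is built from the function $\cosh(\alpha\sqrt{\ell^2-u^2})$, which is classical in antenna design~\cite{vdM}. The last step of our lower bound is the standard argument for the extremal property of this function.

\section{Splitting}\label{sec:split}

\subsection{Background}

Neither small players nor large integer weights are enough to deter splitting.

\begin{example}\label{ex:majority}
Take $[3n;6,\dots,6]$ with an odd number $n=2m+1$ of players, and let one of them split into three pieces of weight $2$. A piece is critical exactly when one other piece and $m$ of the other players are present. The Shapley-Shubik payoff changes from $1/n$ to
\[
\int_0^16t(1-t)\binom{2m}{m}t^m(1-t)^m\,dt=\frac{3(n+1)}{2n(n+2)} .
\]
Each piece has half of the original probabilistic Banzhaf index and the other players keep theirs, so the Banzhaf payoff changes from $1/n$ to $3/(2n+1)$. Both payoffs grow by a factor tending to $3/2$. Scaling the weights and the quota changes nothing.
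\end{example}

We call a split into two pieces, of weights $a$ and $b$, a \emph{step}. A split of $i$ into $k$ pieces is a sequence of $k-1$ steps. A step lowers the sum of the squared weights by $2ab$ and the sum of the cubed weights by $3ab(a+b)$. Hence
\begin{equation}\label{eq:steps}
\sum_{\text{steps}}ab=D,\qquad \sum_{\text{steps}}ab(a+b)=\tfrac13\Bigl(w_i^3-\sum_la_l^3\Bigr)\ge\tfrac23w_iD .
\end{equation}

\begin{proposition}\label{prop:step}
Suppose that player $u$ splits into pieces of weights $a$ and $b$. The sum of the values $m(t)$ of the two pieces exceeds $m_u(t)$ by
\[
(2t-1)\,\E\,\Delta_a\Delta_bF\bigl(X_t^{N\setminus\{u\}}\bigr).
\]
For every other player $j$, the value $m_j(t)$ changes by
\[
-t(1-t)\,\E\,\Delta_a\Delta_b\Delta_{w_j}F\bigl(X_t^{N\setminus\{u,j\}}\bigr).
\]
\end{proposition}
\begin{proof}
The piece of weight $a$ has value $\E(\Delta_a+t\Delta_a\Delta_b)F(X_t^{N\setminus\{u\}})$, and similarly for $b$. Since $\Delta_{a+b}=\Delta_a+\Delta_b+\Delta_a\Delta_b$, the first claim follows. The weight that $u$ contributes to a random coalition lies in $\{0,a,b,a+b\}$. The step removes probability $t(1-t)$ from each of $0$ and $a+b$, and adds it to each of $a$ and $b$. This gives the second claim.
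\end{proof}

\subsection{Games with small players}

If all players are small and $W=1$, then $X_t$ is close to $t$. We shall want to replace $X_t$ by $t$ inside functions that vary on the scale $\delta$, although $X_t$ may fluctuate on the much larger scale $\sqrt\delta$. The next proposition shows that averaging over $t$ permits this at all frequencies up to almost $2\pi/\delta$.

\begin{proposition}\label{prop:core}
Fix $\eta\in(0,1)$ and a smooth function $p$ with compact support in $(0,1)$. Let $\delta\le1/8$, and let $R$ be a set of players with weights at most $\delta$ and $1-2\delta\le w(R)\le1$. Put $X_t=X_t^R$, $\Omega=(2\pi-\eta)/\delta$ and $A(\xi)=\int p(t)\,\E e^{\ii\xi X_t}\,dt$. Then
\begin{equation}\label{eq:coreA}
\int_{-\Omega}^{\Omega}(1+|\xi|)^2\,|A(\xi)-\hat p(\xi)|\,d\xi=O(\sqrt\delta).
\end{equation}
If $g$ is continuous and integrable and $\hat g$ vanishes outside $[-\Omega,\Omega]$, then for $r\in\{0,1,2\}$,
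\begin{equation}\label{eq:coreB}
\int p(t)\,\E g^{(r)}(X_t)\,dt=(-1)^r\int p^{(r)}(t)g(t)\,dt+O(\sqrt\delta\,\|g\|_1).
\end{equation}
The implied constants depend only on $p$ and $\eta$.
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{eq:decay}
A(\xi)=O(|\xi|^{-8})\qquad\text{for }1\le|\xi|\le\Omega .
\end{equation}
Let $\theta_j=\xi w_j$ and $z_j=e^{\ii\theta_j}-1$. Call $j\in R$ \emph{heavy} if $|\theta_j|>1/10$, and \emph{light} otherwise. Then $\E e^{\ii\xi X_t}=H(t)G(t)$, where $H$ and $G$ are the products of $1+tz_j$ over the heavy and the light players respectively. Restrict $t$ to a compact subinterval of $(0,1)$ containing the support of $p$.

We have $|G|\le1$. Since $|\theta_j|\le2\pi-\eta$, relation \eqref{eq:mod} bounds each heavy factor by a constant $\rho\in(0,1)$. If there are $h$ heavy players, it follows that $|H|\le\rho^h$ and $|H^{(r)}|\le(2h)^r\rho^{h-r}$. So every derivative of $H$ of fixed order is bounded independently of $h$.

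If the light players have total weight less than $1/2$, then $h\ge1/(4\delta)\ge|\xi|/(8\pi)$, and \eqref{eq:decay} follows from $|H|\le\rho^h$. Otherwise write $G'=\Lambda G$, where
\[
\Lambda(t)=\sum_{j\text{ light}}\frac{z_j}{1+tz_j}.
\]
Each summand differs from $\ii\theta_j$ by at most $\theta_j^2/2+10\theta_j^2/9\le|\theta_j|/5$. All the $\theta_j$ have the same sign, so $|\Lambda|\ge2|\xi|/5$. Moreover,
\[
|\Lambda^{(r)}|\le r!\sum_{j\text{ light}}\Bigl|\frac{z_j}{1+tz_j}\Bigr|^{r+1}=O(|\xi|).
\]
Thus $1/\Lambda$ and its derivatives of fixed order are $O(1/|\xi|)$. For smooth $v$ of compact support, integration by parts gives $\int vG=-\int(v/\Lambda)'G$. Applying this eight times, starting from $v=pH$, proves \eqref{eq:decay}.

Next, $|\E X_t-t|\le2\delta$ and the variance of $X_t$ is at most $\delta/4$. Therefore
\[
|\E e^{\ii\xi X_t}-e^{\ii\xi t}|\le2\delta|\xi|+\delta\xi^2/8 .
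\]
With $T=\delta^{-1/10}$, the range $|\xi|\le T$ contributes $O(\delta T^5)$ to \eqref{eq:coreA}. By \eqref{eq:decay} and the rapid decay of $\hat p$, the remaining range contributes $O(T^{-5})$. Both are $O(\sqrt\delta)$.

Finally, $g^{(r)}(x)=\frac1{2\pi}\int_{-\Omega}^\Omega(\ii\xi)^re^{\ii\xi x}\hat g(-\xi)\,d\xi$ and $|\hat g|\le\|g\|_1$. By \eqref{eq:coreA}, the left side of \eqref{eq:coreB} is $\int pg^{(r)}+O(\sqrt\delta\|g\|_1)$. Integration by parts completes the proof.
\end{proof}

\section{Random quotas}\label{sec:quota}

In this section payoffs are expected Shapley-Shubik indices. Let $\omega(q,\delta,\eps)$ be the infimum of the widths $2L$ for which some $(\delta,\eps)$-split-proof lottery takes all its values in $[q-L,q+L]$.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$. As $\delta+\eps\to0$, with $\delta>0$ and $\eps\ge0$,
\[
\omega(q,\delta,\eps)=\Bigl(\frac1\pi+o(1)\Bigr)\,\delta\,\ln\frac1{\delta+\eps}.
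\]
For $\eps=0$ there are lotteries of width $(1/\pi+o(1))\,\delta\ln(1/\delta)$ under which every player $i$ has payoff $(1+o(1))w_i$, and every split of size $D$ lowers this payoff by $(2+o(1))D$. These estimates are uniform over all $\delta$-games and all splits.
\end{theorem}

A $\delta$-game remains a $\delta$-game when players split. So, for small $\delta$, using one identity is strictly better than any split, whatever the other players do. The theorem follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}, on letting $\eta$ tend to zero sufficiently slowly in the former.

\subsection{A split-proof lottery}

\begin{proposition}\label{prop:upper}
Fix $q,\eta\in(0,1)$ and let $\delta+\eps\to0$. There is a lottery with
\[
|Q-q|\le L=\frac{1+\eta}{2\pi-2\eta}\,\delta\ln\frac1{\delta+\eps}
\]
under which, uniformly over $\delta$-games, player $i$ has payoff $(1+o(1))w_i$ and a split of size $D$ changes this payoff by $\bigl(-2+o(1+\eps/\delta)\bigr)D$. For small $\delta+\eps$ this lottery is $(\delta,\eps)$-split-proof.
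\end{proposition}
\begin{proof}
Implied constants depend only on $q$ and $\eta$. Note that $L\to0$.

\emph{The density.} Put $\ell=L/\delta$, $\alpha=2\pi-2\eta$ and $\gamma=\exp(-\alpha\ell+\alpha\sqrt{2\ell})$. Then $\ell\to\infty$ and $\gamma=(\delta+\eps)^{1+\eta-o(1)}=o(\delta+\eps)$. Define
\[
g_0(u)=\cosh\bigl(\alpha\sqrt{\ell^2-u^2}\bigr)\left(\frac{\sin(\eta u/4)}{\eta u/4}\right)^4 .
\]
This is an entire function of exponential type at most $2\pi-\eta$, and it is non-negative on $[-\ell,\ell]$. The entire function $y\mapsto\cosh(\alpha\sqrt y)$ equals $\cos(\alpha\sqrt{-y})$ for $y<0$. On the real line, it and its first two derivatives are $O(e^{\alpha\sqrt{y_+}})$, where $y_+=\max(y,0)$. The second factor of $g_0$ and its first two derivatives are $O((1+u^2)^{-2})$. Hence
\begin{equation}\label{eq:g0}
g_0^{(r)}(u)=O\left(\frac{\exp\bigl(\alpha\sqrt{(\ell^2-u^2)_+}\bigr)}{1+u^2}\right)\qquad(r\le2).
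\end{equation}
Take a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[-\ell+1,\ell-1]$, vanishes outside $[-\ell,\ell]$, and has first two derivatives $O(1)$. Let $Z=\int\chi g_0$. The range $|u|\le1$ shows that $1/Z=O(e^{-\alpha\ell})$. Writing $u=(x-q)/\delta$, put
\[
f(x)=\frac{\chi(u)g_0(u)}{\delta Z},\qquad g(x)=\frac{g_0(u)}{\delta Z},\qquad K(x)=\frac1{\delta(1+u^2)} .
\]
Our lottery has density $f$. The functions $f$ and $g$ agree unless $|u|\ge\ell-1$, in which case $\ell^2-u^2\le2\ell$. So \eqref{eq:g0} gives, for $r\le2$,
\begin{equation}\label{eq:fg}
f^{(r)}(x)=O(\delta^{-r-1}),\qquad (f-g)^{(r)}(x)=O\bigl(\gamma\delta^{-r}K(x)\bigr).
\end{equation}
In particular $\|f-g\|_1=O(\gamma)$ and $\|g\|_1=O(1)$. By the Paley-Wiener theorem, $\hat g$ vanishes outside $[-\Omega,\Omega]$, where $\Omega=(2\pi-\eta)/\delta$.

\emph{Three integrals.} Let $p_0=1$, $p_1=2t-1$ and $p_2=t(1-t)$. Let $X_t$ be as in Proposition~\ref{prop:core} and let $0\le y\le2\delta$. We claim that
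\begin{equation}\label{eq:three}
\int_0^1p_r(t)\,\E f^{(r)}(X_t+y)\,dt=(-1)^rp_r^{(r)}+O(\sqrt\delta+\gamma\delta^{-r}).
\end{equation}
The constants $(-1)^rp_r^{(r)}$ are $1$, $-2$ and $-2$ for $r=0,1,2$.

Let $\tau=\min(q,1-q)/4$. Fix a smooth $\psi$ with values in $[0,1]$ and compact support in $(0,1)$ that equals $1$ on $[q-2\tau,q+2\tau]$. If $\psi(t)\ne1$ and $f^{(r)}(X_t+y)\neq0$, then $|X_t-\E X_t|\ge2\tau-L-4\delta\ge\tau$. By Hoeffding's inequality and \eqref{eq:fg}, replacing $p_r$ by $\psi p_r$ changes the integral by $O(\delta^{-3}e^{-2\tau^2/\delta})=O(\delta)$.

Next we replace $f$ by $g$. Up to a constant factor, $K(x)$ is at most
\[
\frac1\delta\left(\frac{\sin^2(u/2)}{u^2}+\frac{\cos^2(u/2)}{(u-\pi)^2}\right).
\]
As a function of $x$, this has integral $O(1)$, and its Fourier transform vanishes outside $[-1/\delta,1/\delta]$. Thus \eqref{eq:coreB} gives $\int\psi(t)\,\E K(X_t+y)\,dt=O(1)$. By \eqref{eq:fg}, the replacement costs $O(\gamma\delta^{-r})$.

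By \eqref{eq:coreB}, the integral that remains is $(-1)^r\int(\psi p_r)^{(r)}(t)\,g(t+y)\,dt+O(\sqrt\delta)$. Changing $g$ back to $f$ here costs $O(\gamma)$. On the support of $f(t+y)$ we have $\psi=1$, and $\int f=1$. This proves \eqref{eq:three}.

\emph{Payoffs.} Since $F'=f$, we have
\[
\Delta_{w_i}F(x)=\int_0^{w_i}f(x+y)\,dy,\qquad \Delta_a\Delta_bF(x)=\int_0^a\!\!\int_0^bf'(x+y+y')\,dy'\,dy,
\]
and a third difference is a triple integral of $f''$ in the same way. The case $r=0$ of \eqref{eq:three} gives $\phi_i=(1+o(1))w_i$.

Consider one step of a split of $i$. By Proposition~\ref{prop:step} and \eqref{eq:three}, the two new pieces together gain $ab\,(-2+O(\sqrt\delta+\gamma/\delta))$. Each other piece $j$ of $i$ gains $abw_j\,O(1+\gamma/\delta^2)$, and these pieces have total weight at most $\delta$. Summing over the steps with \eqref{eq:steps}, the payoff of $i$ changes by
\[
\bigl(-2+O(\sqrt\delta+\gamma/\delta)\bigr)D=\bigl(-2+o(1+\eps/\delta)\bigr)D .
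\]
For small $\delta+\eps$ this is at most $D\eps/\delta\le\eps w_i/2\le\eps\phi_i$.
\end{proof}

\subsection{Lower bound}

The matching bound holds for arbitrary distributions, including asymmetric and discrete ones.

\begin{proposition}\label{prop:lower}
Fix $q\in(0,1)$ and let $\delta+\eps\to0$. Every $(\delta,\eps)$-split-proof lottery with $|Q-q|\le L$ has
\[
2L\ge\Bigl(\frac1\pi-o(1)\Bigr)\,\delta\ln\frac1{\delta+\eps}.
\]
This remains true if players may only split into three equal pieces.
\end{proposition}
\begin{proof}
We may assume that $L\le\delta\ln(1/(\delta+\eps))$. Then $\zeta=\delta+\eps+L$ satisfies $\zeta=(\delta+\eps)^{1-o(1)}$. Put $n_0=\lceil1/\delta\rceil$. We shall show that $\E\cos(\xi(Q-q))=O(\zeta)$ for all $\xi\ge2\pi n_0$, and that a narrow distribution cannot have this property. Implied constants depend only on $q$.

\emph{Test games.} Let $K\ge2$ and $b\in(0,1]$ be constants, chosen below in terms of $q$ alone. For $n\ge n_0$ and $x_1,\dots,x_K\in(0,b]$, put $h=1/(n+\sum_jx_j)$. Consider the $\delta$-game with a manipulator of weight $h$, with $n-1$ \emph{ordinary} players of weight $h$, and with $K$ further players of weights $x_1h,\dots,x_Kh$.

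Fix the value of $Q$. Let $j$ be the manipulator or, after a split into three equal pieces, one of its pieces. Write its weight as $yh$. Let $S$ contain $s$ of the other non-ordinary players and omit the remaining $s'$. Player $j$ is critical for $S$ together with $k$ ordinary players exactly when
\[
(Q-w(S))/h-y\le k<(Q-w(S))/h .
\]
Any such integer $k$ has $k/n=q+O(\zeta)$, so it lies in $\{0,\dots,n-1\}$. Its contribution to $\phi_j$ is
\[
\binom{n-1}{k}\frac{(k+s)!\,(n-1-k+s')!}{(n+s+s')!}=\frac{q^s(1-q)^{s'}+O(\zeta)}{n}.
\]
When $y=1$ there is exactly one $k$ for each $S$, so the payoff before the split is $(1+O(\zeta))/n$. When $y=1/3$ there is one if $(Q-w(S))/h$ lies in $(0,1/3]$ modulo $1$, and none otherwise.

Let $G$ be the function of period $1$ that takes the values
\[
3(1-q)^2-1,\qquad 6q(1-q)-1,\qquad 3q^2-1
\]
on $(0,\frac13]$, $(\frac13,\frac23]$ and $(\frac23,1]$ respectively. Let $B_1,\dots,B_K$ be independent Bernoulli variables with mean $q$. Summing over $S$ and over the three pieces, the payoff after the split is
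\[
\frac1n\Bigl(1+\E\,G\bigl(Q/h-\textstyle\sum_jx_jB_j\bigr)+O(\zeta)\Bigr).
\]
Now average over $Q$. Split-proofness gives $\E\,G\bigl(nQ+\sum_jx_j(Q-B_j)\bigr)\le O(\zeta)$.

We average this inequality over $x_j=bU_j$, where the $U_j$ are independent and uniform on $(0,1]$. Given $Q$ and $B_j$, the laws of $U_j(Q-B_j)$ and $U_j(q-B_j)$ are at total variation distance $O(L)$. So, with $V=b\sum_jU_j(q-B_j)$, which is independent of $Q$,
\begin{equation}\label{eq:test}
\E\,G(nQ+V)\le O(\zeta)\qquad\text{for all }n\ge n_0 .
\end{equation}

\emph{Isolating the first harmonic.} The function $G$ has mean zero, and its other Fourier coefficients are
\[
c_l=\frac{3(1-e^{-2\pi\ii l/3})\,(1-q+qe^{-2\pi\ii l/3})^2}{2\pi\ii l}.
\]
In particular $c_1\ne0$. Let $\chi(s)=\E e^{2\pi\ii sU_1(q-B_1)}$. The law of $U_1(q-B_1)$ is a mixture of two uniform laws. Hence $\chi(s)=O(1/s)$, and for some $s_0>0$ the modulus $|\chi|$ decreases strictly on $[0,s_0]$ and is bounded away from $1$ on $[s_0,\infty)$. We can therefore choose $b$ so small that $\sup_{l\ge2}|\chi(bl)|<|\chi(b)|$. We then choose $K$ so large that the numbers $d_l=c_l\chi(bl)^K$ satisfy
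\begin{equation}\label{eq:dominate}
\sum_{l\ge2}|d_l|\le|d_1|/8 .
\end{equation}
The function $u\mapsto\E\,G(u+V)$ is continuous and real, and its Fourier coefficients $d_l$ are absolutely summable. Writing $\mu_k=\E e^{2\pi\ii kQ}$, we obtain from \eqref{eq:test}
\begin{equation}\label{eq:harm}
\sum_{l\ge1}\re(d_l\,\mu_{ln})\le O(\zeta)\qquad\text{for all }n\ge n_0 .
\end{equation}

\emph{A two-sided bound.} For complex $z$, let $\|z\|=|z|$ if $q\ne1/2$, and $\|z\|=|\re z|$ if $q=1/2$. When $q=1/2$, the function $G$ is even almost everywhere and $V$ is symmetric, so every $d_l$ is real. In both cases, therefore, $|\re(d_lz)|\le\|d_lz\|=|d_l|\,\|z\|$. There is also a constant $J$ such that
\[
\max_{0\le j\le J}\re(e^{2\pi\ii jq}z)\ge\|z\|/4\qquad\text{for all }z .
\]
For $q=1/2$ take $J=1$. For other $q$, the powers of $e^{2\pi\ii q}$ either form a regular polygon with at least three vertices or are dense in the circle, and the inequality follows.

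Let $\mu^*=\sup_{n\ge n_0}\|\mu_n\|\le1$. Given $n\ge n_0$, choose $j\le J$ attaining the maximum above for $z=d_1\mu_n$. Apply \eqref{eq:harm} to $n+j$, and use \eqref{eq:dominate} and $\mu_{n+j}=e^{2\pi\ii jq}\mu_n+O(L)$. This gives
\[
|d_1|\,\|\mu_n\|/4\le|d_1|\,\mu^*/8+O(\zeta).
\]
Taking the supremum over $n$ shows that $\mu^*=O(\zeta)$.

\emph{The width.} Let $\Phi(\xi)=\E\cos(\xi(Q-q))$. We have $|\Phi(2\pi n)|=|\re(e^{-2\pi\ii nq}\mu_n)|\le\|\mu_n\|$, and $|\Phi'|\le L$ on the real line. So $\Phi(\xi)=O(\zeta)$ for all $\xi\ge2\pi n_0$. Since $\Phi$ is even and entire, the function
\[
z\mapsto\Phi\bigl(\sqrt{z^2+(2\pi n_0)^2}\bigr)
\]
is entire. It has exponential type at most $L$, is $O(\zeta)$ on the real line, and equals $1$ at $z=2\pi\ii n_0$. The Phragm\'en-Lindel\"of bound gives $1\le O(\zeta)\,e^{2\pi n_0L}$, and the proposition follows.
\end{proof}

\subsection{Merging}

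A merger reverses a split. Under the lotteries of Theorem~\ref{thm:main} with $\eps=0$, a bloc of total weight at most $\delta$ therefore gains by merging, but only by a factor $1+O(\delta)$. No lottery bounded away from $0$ and $1$ can remove this incentive altogether.

\begin{example}
Take $n$ players of weight $1/n$ and any quota in $(1/n,1-1/n]$. If two players merge, the bloc is pivotal in exactly two of its $n-1$ possible positions in a random ordering. Its payoff is $2/(n-1)>2/n$.
\end{example}

\section{Random weights}\label{sec:weights}

We now keep the quota fixed, and take the weights, the quota and all splits to be integers. In Example~\ref{ex:majority} the weights lie on a coarse lattice. We show that a beneficial split can exist at a non-extreme quota only if the weights lie close to some such lattice.

\begin{definitions}
Weights $w_1,\dots,w_n\in\{1,\dots,M\}$ are \emph{$T$-aperiodic} if
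\[
\sum_{j=1}^n\bigl(1-\cos(\theta w_j)\bigr)\ge T\qquad\text{for all }\theta\in[1/M,\pi].
\]
\end{definitions}

\begin{theorem}\label{thm:aperiodic}
For every $\tau\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that the weights lie in $\{1,\dots,M\}$ and are $(C\ln W)$-aperiodic, and that $q$ is an integer in $[\tau W,(1-\tau)W]$. Then every integer split strictly increases the Shapley-Shubik index of every other player. A split of size $D$ costs the splitting player $\bigl(2+O(\sqrt{M/W})\bigr)D/W^2>0$.
\end{theorem}
\begin{proof}
Implied constants depend only on $\tau$, and not on $C$. We may assume that $W\ge2$. Put $\delta=M/W$. Taking $\theta=1/M$ gives $C\ln W\le\sum_jw_j^2/(2M^2)\le1/(2\delta)$, so $\delta$ is small when $C$ is large.

Consider a step in which a piece $u$ of player $i$ splits into weights $a$ and $b$. Let $j\ne i$ be an original player, and let $X_t$ be the random weight formed from all current players except $u$ and $j$. Since $\Delta_aF(x)=\sum_{y=0}^{a-1}\Delta_1F(x+y)$, Proposition~\ref{prop:step} shows that $\phi_j$ changes by a sum of $abw_j$ terms $-I(y)$, where $0\le y\le2M-3$ and
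\[
I(y)=\int_0^1t(1-t)\,\E\,\Delta_1^3F(X_t+y)\,dt .
\]
We claim that $I(y)=(-2+O(\sqrt\delta))/W^3$.

Fix a smooth $p$ that is supported in $[\tau/4,1-\tau/4]$ and equals $t(1-t)$ on $[\tau/2,1-\tau/2]$. The quantity $\Delta_1^3F(X_t+y)$ is at most $2$ in absolute value, and it vanishes unless $q-2M\le X_t\le q$. For $t\notin[\tau/2,1-\tau/2]$, this event requires $|X_t-\E X_t|\ge\tau W/4$. By Hoeffding's inequality it has probability at most $2e^{-\tau^2/(8\delta)}$, which is $O(W^{-4})$ for large $C$. So we may replace $t(1-t)$ by $p(t)$ at a cost of $O(W^{-4})$.

Let $A$ be as in Proposition~\ref{prop:core}, applied to the weights divided by $W$. On the integers, $\Delta_1F$ is the indicator of the point $q-1$. Put $v=(q-1-y)/W$. Fourier inversion gives
\[
I(y)=\frac1{2\pi}\int_{-\pi}^{\pi}(e^{\ii\theta}-1)^2e^{-\ii\theta Wv}A(W\theta)\,d\theta+O(W^{-4}).
\]
The sum $X_t$ involves all original players except $i$ and $j$. So for $1/M\le|\theta|\le\pi$ and $t$ in the support of $p$, relation \eqref{eq:mod} gives
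\[
|\E e^{\ii\theta X_t}|\le e^{-t(1-t)(C\ln W-4)}=O(W^{-4})
\]
when $C$ is large. In the remaining range we substitute $\xi=W\theta$ and obtain
\[
W^3I(y)=\frac1{2\pi}\int_{-1/\delta}^{1/\delta}\bigl[W(e^{\ii\xi/W}-1)\bigr]^2e^{-\ii\xi v}A(\xi)\,d\xi+O(1/W).
\]
The bracket has modulus at most $|\xi|$, so by \eqref{eq:coreA} we may replace $A$ by $\hat p$ at a cost of $O(\sqrt\delta)$. The square of the bracket differs from $-\xi^2$ by at most $|\xi|^3/W$. As $\hat p$ decays rapidly and $1/W\le\delta$, replacing this square by $-\xi^2$ and extending the integral to the whole line costs $O(\delta)$. What remains is $p''(v)=-2$. This proves the claim.

By \eqref{eq:steps}, the whole split changes $\phi_j$ by $(2+O(\sqrt\delta))Dw_j/W^3$, which is positive for large $C$. The indices sum to one, so summing over $j\neq i$ gives the loss of player $i$.
\end{proof}

A small random perturbation makes any weights aperiodic.

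\begin{theorem}\label{thm:random}
There is an absolute constant $c_0>0$, and for each $\tau\in(0,1/2)$ a constant $C'$, with the following property. Let $2\le K\le M$. Suppose that the weights are independent and that each $w_j$ is uniform on some set of $K$ consecutive integers in $\{1,\dots,M\}$. Suppose also that
\[
\nu:=nK^2/M^2\ \ge\ C'\ln(nM).
\]
Then, with probability at least $1-e^{-c_0\nu/8}$, the weights are $c_0\nu$-aperiodic and, at every integer quota in $[\tau W,(1-\tau)W]$, every integer split strictly lowers the Shapley-Shubik payoff of the splitting player.
\end{theorem}
\begin{proof}
Fix $\theta\in[1/M,\pi]$. If $K\theta>3\pi/2$, then $|\E e^{\ii\theta w_j}|\le1/(K\sin(\theta/2))\le2/3$. Otherwise, let $w_j'$ be an independent copy of $w_j$. Since $1-\cos x\ge x^2/25$ for $|x|\le3\pi/2$,
\[
1-|\E e^{\ii\theta w_j}|^2=\E\bigl(1-\cos\theta(w_j-w_j')\bigr)\ge\frac{\theta^2(K^2-1)}{150}.
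\]
In both cases $\E(1-\cos\theta w_j)\ge4c_0K^2/M^2$ for an absolute constant $c_0>0$.

By the Chernoff bound, $\sum_j(1-\cos\theta w_j)\ge2c_0\nu$ except with probability $e^{-c_0\nu/4}$. Apply this at the points of a grid of spacing $1/(nM)$ in $[1/M,\pi]$, of which there are at most $4nM$. The derivative of the sum in $\theta$ is at most $nM$ in absolute value. So the weights are $(2c_0\nu-1)$-aperiodic except with probability $4nMe^{-c_0\nu/4}$. For large $C'$ this probability is at most $e^{-c_0\nu/8}$, and $2c_0\nu-1\ge c_0\nu\ge C\ln W$. Theorem~\ref{thm:aperiodic} now applies.
\end{proof}

The case $K=M$ shows that, for large $n$ and $2\le M\le e^{cn}$ with $c=c(\tau)>0$, all but an exponentially small fraction of the weight vectors in $\{1,\dots,M\}^n$ admit no beneficial integer split at any of these quotas. If $M$ is polynomial in $n$, a perturbation of $O\bigl(1+M\sqrt{(\ln n)/n}\bigr)$ in each weight is enough. This gives a precise form to the suggestion in \cite{AP}: large weights help because they leave room for irregularity.

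\section{The Banzhaf index}\label{sec:banzhaf}

\subsection{Random quotas}

Theorem~\ref{thm:main} has no counterpart for the Banzhaf index. The next result covers every lottery with a density and every lottery with $Q\ge1/2$, however wide.

\begin{proposition}\label{prop:nolottery}
Let $Q$ be a lottery with no atom in $(0,1/2)$. There are $\eps>0$ and infinitely many $n$ such that, among $n$ players of weight $1/n$, a split into two or three equal pieces multiplies the expected Banzhaf payoff by at least $1+\eps$.
\end{proposition}
\begin{proof}
If $Q=1/2$ almost surely, Example~\ref{ex:majority} applies. Otherwise let one player split into halves. Fix the value of $Q$ and write $nQ=k+d$, with $k$ an integer and $0<d\le1$. A coalition needs $k$ of the other players if its pieces supply weight at least $d/n$, and $k+1$ of them if not. The pieces supply this weight with probability $\rho$, where $\rho=3/4$ if $d\le1/2$ and $\rho=1/4$ if $d>1/2$.

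Let $b_k=2^{-(n-2)}\binom{n-2}{k}$. Each other player has probabilistic Banzhaf index $\rho b_{k-1}+(1-\rho)b_k$. By Proposition~\ref{prop:step}, the two pieces together keep the value $(b_{k-1}+b_k)/2$. Since $b_{k-1}/(b_{k-1}+b_k)=k/(n-1)=Q+O(1/n)$, the split multiplies the payoff $1/n$ by
\[
r_n(Q)=\frac1{1\pm(Q-1/2)}+O(1/n),
\]
with the minus sign exactly when $d>1/2$.

The set of $n$ with $d>1/2$ has density $1/2$ if $Q$ is irrational, by equidistribution. If $Q$ is rational with denominator $m$, then $d$ cycles through $1/m,\dots,m/m$ and the density is at least $1/2$. Almost surely, $Q$ is irrational or at least $1/2$. In either case the Ces\`aro limit of $r_n(Q)$ is at least $1/(1-(Q-1/2)^2)$. By bounded convergence, the Ces\`aro limit of $\E\,r_n(Q)$ is greater than $1$.
\end{proof}

\subsection{Random weights}

In a random game, the position of the quota decides whether splitting pays. Outside a narrow band of quotas, the answer is the same for all players and all integer splits.

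\begin{theorem}\label{thm:banzhaf}
Fix $\tau\in(0,1/2)$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds for all large $n$ and $2\le M\le e^{cn}$. Let the weights be independent and uniform on $\{1,\dots,M\}$, and put $\sigma=\frac12(\sum_jw_j^2)^{1/2}$. With probability at least $1-e^{-cn}$, for every integer quota $q\in[\tau W,(1-\tau)W]$:
\begin{enumerate}
\item if $|q-W/2|\le(1-\eta)\sigma$, every integer split strictly lowers the Banzhaf payoff;
\item if $|q-W/2|\ge(1+\eta)\sigma$, every integer split strictly raises the Banzhaf payoff.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:random} we may assume that the weights are $c_0n$-aperiodic. Taking $\theta=1/M$ gives $\sum_jw_j^2\ge2c_0nM^2$. Hence $\sigma=\Theta(M\sqrt n)$ and $W\ge2c_0nM$. Implied constants depend only on $\tau$ and $\eta$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $M$, the weights, the quota and the split.

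\emph{Tilting.} We use the standard exponential change of measure. Let $\pi_j=1/(1+e^{-\lambda w_j})$, where $\lambda$ is determined by $\sum_j\pi_jw_j=q$. Equivalently,
\begin{equation}\label{eq:tilt}
q-W/2=\tfrac12\sum_jw_j\tanh(\lambda w_j/2).
\end{equation}
If $\lambda>0$, then $\tau W\le\sum_jw_j/(1+e^{\lambda w_j})\le n/\lambda$, and the case $\lambda<0$ is symmetric. Thus $|\lambda|M=O(1)$, and the $\pi_j$ are bounded away from $0$ and $1$. Put
\[
s^2=\sum_j\pi_j(1-\pi_j)w_j^2=\Theta(\sigma^2),\qquad \kappa=2\cosh\lambda-2-s^{-2}.
\]
We claim that $|\kappa|=\Theta(\lambda^2+s^{-2})$, with $\kappa<0$ in case 1 and $\kappa>0$ in case 2. Suppose first that $|\lambda|M\le n^{-1/4}$. Then $s=(1+o(1))\sigma$ and $2\cosh\lambda-2=(1+o(1))\lambda^2$, and \eqref{eq:tilt} gives $\lambda s=(1+o(1))(q-W/2)/\sigma$. The claim follows. If $|\lambda|M>n^{-1/4}$, then $|\lambda|s\to\infty$, and \eqref{eq:tilt} gives $|q-W/2|/\sigma=\Theta(|\lambda|s)\to\infty$. So we are in case 2, and the claim again holds.

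\emph{A local estimate.} Let $R$ consist of all but at most two of the original players, and let $P(x)=\Pr(X^R_{1/2}=x)$. Then $P(x)=Ze^{-\lambda x}T(x)$, where $Z$ is independent of $x$ and $T$ is the mass function of the weight $Y$ of a coalition that contains each $j\in R$ independently with probability $\pi_j$.

The variable $Y$ has mean $q+O(M)$ and variance $(1+o(1))s^2$, and $M=o(s)$. For an integer $x$ with $|x-q|\le2M$, put $\Psi(\theta)=\E e^{\ii\theta(Y-x)}$. The central limit theorem gives $\Psi(v/s)\to e^{-v^2/2}$ for each fixed $v$. By \eqref{eq:mod}, $|\Psi(\theta)|\le e^{-\theta^2s^2/4}$ for $|\theta|\le1/M$. For $1/M\le|\theta|\le\pi$, aperiodicity gives $|\Psi(\theta)|\le e^{-c_1n}$ with $c_1=c_1(\tau)>0$, and this is $o(s^{-3})$ if $c<c_1/3$. Integrating $\Psi$ over $[-\pi,\pi]$ against $1$, $\sin\theta$ and $2\cos\theta-2$, we obtain by dominated convergence
\[
T(x)=\frac{1+o(1)}{s\sqrt{2\pi}},\qquad T(x+1)-T(x-1)=o(s^{-2}),\qquad \nabla^2T(x)=-\frac{1+o(1)}{s^3\sqrt{2\pi}},
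\]
where $\nabla^2T(x)=T(x+1)-2T(x)+T(x-1)$. Now
\[
\nabla^2P(x)=Ze^{-\lambda x}\Bigl[(2\cosh\lambda-2)T(x)+\cosh\lambda\;\nabla^2T(x)-\sinh\lambda\,\bigl(T(x+1)-T(x-1)\bigr)\Bigr],
\]
which equals $(\kappa+o(\lambda^2+s^{-2}))P(x)$. Hence, for $|x-q|\le2M$,
\begin{equation}\label{eq:local}
P(x)=(1+o(1))P(q)e^{-\lambda(x-q)},\qquad\nabla^2P(x)=(1+o(1))\,\kappa P(x).
\end{equation}

\emph{One step.} Suppose that a piece $u$ of player $i$ splits into weights $a$ and $b$. Let $j$ be any other current player, possibly another piece of $i$. Let $G(y)=\E\,\Delta_{w_j}F(X+y)$, where $X$ is the weight of a uniformly random coalition of the current players other than $u$ and $j$. Condition on the pieces of $i$ in this coalition, and take $R$ to be the original players other than $i$ and $j$. This writes $G(y)$ as a fixed non-negative combination of values $P(x-y)$, whose arguments are within $2M$ of $q$ for $0\le y\le a+b$. For these $y$, \eqref{eq:local} gives
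\[
G(y)=(1+o(1))G(0)e^{\lambda y},\qquad \nabla^2G(y)=(1+o(1))\kappa G(y).
\]
The step changes $\beta_j'$ from $\frac12(G(0)+G(a+b))$ to $\frac14(G(0)+G(a)+G(b)+G(a+b))$. The difference is $-\frac14\sum_{y=0}^{a-1}\sum_{y'=0}^{b-1}\nabla^2G(y+y'+1)$. Thus $\beta'_j$ is multiplied by $1-(1+o(1))\kappa h$, where
\[
h=\frac{\sum_{y=0}^{a-1}\sum_{y'=0}^{b-1}e^{\lambda(y+y'+1)}}{2(1+e^{\lambda(a+b)})}=\Theta(ab)
\]
does not depend on $j$. The multiplier is at least $1/2$ and is $O(1)$. By Proposition~\ref{prop:step}, the two new pieces together keep the value $\beta'_u$.

Let $A$ be the sum of $\beta'$ over the pieces of $i$, let $B$ be the sum over the other players, and let $\rho=\beta'_u/A$ before the step. By \eqref{eq:local} with $R=N\setminus\{i\}$, a piece of weight $w$ has $\beta'=\Theta(wP(q))$. So $\rho=\Theta((a+b)/w_i)$. The step multiplies $A$ by $1-(1-\rho+o(1))\kappa h$ and $B$ by $1-(1+o(1))\kappa h$, and both multipliers are $\Theta(1)$. By the mean value theorem, the change in $\ln(A/B)$, divided by $\kappa$, is at least
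\[
ab\,\bigl(c_2(a+b)/w_i-o(1)\bigr)
\]
for a constant $c_2>0$.

\emph{The whole split.} By \eqref{eq:steps}, the total change in $\ln(A/B)$, divided by $\kappa$, is at least $(2c_2/3-o(1))D>0$. The change in the payoff $A/(A+B)$ therefore has the sign of $\kappa$.
\end{proof}

\begin{table}[t]
\centering
\caption{Splitting in games with small players and non-extreme quotas}
\label{tab:summary}
\small
\begin{tabular}{|l|c|c|}\hline
&Shapley-Shubik index&Banzhaf index\\ \hline
Least width of a split-proof lottery&$(1/\pi+o(1))\,\delta\ln(1/\delta)$&no such lottery$^{*}$\\ \hline
Random weights$^{\dagger}$, $|q-W/2|\le(1-\eta)\sigma$&disadvantageous&disadvantageous\\ \hline
Random weights$^{\dagger}$, $|q-W/2|\ge(1+\eta)\sigma$&disadvantageous&advantageous\\ \hline
\end{tabular}

\smallskip
{\footnotesize $^{*}$Among lotteries with no atom below $1/2$.\quad $^{\dagger}$Integer splits, $2\le M\le e^{cn}$, with high probability.}
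\end{table}

\section{Conclusions}

We have shown that, when all players are small and the quota is not extreme, the incentive to split under the Shapley-Shubik index can be removed by a vanishingly small randomisation of the quota, and we have found the asymptotically least amount that works. For integer splits, mildly irregular weights have the same effect at a fixed quota. Under the Banzhaf index, by contrast, a typical large game with a two-thirds quota rewards every integer split. Table~\ref{tab:summary} collects the results.

Several questions remain. Our bounds are asymptotic, and explicit lotteries for values such as $\delta=1/20$ would be useful. We do not know how large $M$ may be before random games acquire beneficial Shapley-Shubik splits. We have also not treated quotas that approach unanimity, or games with a few large players among many small ones. Finally, our lower bound concerns a single lottery that protects all $\delta$-games, and it is open how much a designer can save by choosing the lottery after seeing the declared weights.

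\end{document}
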